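\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Strong coupling can synchronize oscillators\\
with a positive conditional Lyapunov exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identical oscillators coupled diffusively through some of their variables are
commonly expected to synchronize under strong coupling only if the remaining
variables are stable, as measured by their conditional Lyapunov exponent. This
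is true for limit cycles. We show that it fails for more complex local
dynamics. We construct a $C^\infty$ oscillator with an attracting quasiperiodic
torus and a positive conditional exponent, for which synchrony is locally
exponentially stable on every connected undirected network and at every positive
coupling strength. For each finite $r$, we also construct a $C^r$ system with a
hyperbolic attractor whose SRB measure has a positive conditional exponent, while
its master stability function stays below a negative constant at strong coupling.
In the positive direction, the master stability function of any ergodic measure
is shown to approach the conditional exponent outside a sparse set of coupling
strengths, provided the uncoupled subsystem has a leading direction that dominates
in $L^p$ for some $p>1$.
\end{abstract}

\section{Introduction}

Oscillators in physical and biological networks usually interact through only a
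few of their variables. A gap junction acts on the membrane potential of a neuron
but not on its gating variables. A resistor between two circuits senses one
voltage in each. A chaotic transmitter sends only a part of its state to the
receiver. Following Hale \cite{Hale}, we call such coupling partial. Unlike full
coupling, it may fail to synchronize a network however strong it is. The outcome
depends on the variables that are left uncoupled.

Mathematical work on this problem goes back to \cite{FY,AVR}. The role of
dissipation in the uncoupled variables was brought out in \cite{Hale}, and
Pogromsky and Nijmeijer \cite{PN} proved synchronization for semipassive systems in
which these variables contract. For general limit cycles, Medvedev \cite{Med} gave a
sufficient condition for synchronization under strong coupling, formulated on the
kernel of the coupling matrix. He also suggested that limit cycles display much of
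the mechanism that synchronizes more complex dynamics.

For general attractors, the theory rests on two quantities introduced by Pecora
and Carroll. The master stability function $\Lambda(z)$ is the growth rate of
perturbations transverse to synchrony at effective coupling strength $z$
\cite{PC98}. The conditional Lyapunov exponent $\lambda_c$ is the growth rate in the
uncoupled variables when the coupled ones are replaced by a common drive
\cite{PC90}. Since infinitely strong coupling amounts to such a replacement, the
two are customarily identified:
\begin{equation}\label{folk}
\lim_{z\to\infty}\Lambda(z)=\lambda_c
\end{equation}
(see the review \cite{PCJMH}). Relation (\ref{folk}) predicts whether the range of
synchronizing coupling strengths is bounded, which is a basic distinction in the
classification of master stability functions \cite{HCLP}. One half of it,
$\limsup\Lambda(z)\le\lambda_c$, always holds and makes $\lambda_c<0$ a sufficient
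condition. The other half would make $\lambda_c\le0$ necessary.

The goal of this paper is to decide whether (\ref{folk}) extends beyond limit
cycles. In general it does not. We construct a $C^\infty$ quasiperiodic oscillator
with $\lambda_c>0$ that synchronizes locally on every connected undirected network at
\emph{every} positive coupling strength. For a second oscillator, $\Lambda$ has no
limit and changes sign infinitely often. Relation (\ref{folk}) also fails for the
SRB measure of a uniformly hyperbolic attractor, in every finite smoothness class.
We then give a condition on the uncoupled variables, domination in $L^p$ with $p>1$,
under which (\ref{folk}) holds outside a sparse set of $z$ for an arbitrary ergodic
measure. Our counterexamples are designed for the purpose and are not analytic.

Lyapunov exponents are known to depend discontinuously on the cocycle
\cite{Fur,Boc}. Wang and You \cite{WY}, building on \cite{You}, found such
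discontinuities for smooth quasiperiodic cocycles, and Bocker-Neto and Viana
\cite{BV} found them for H\"older cocycles over a shift. We use the mechanisms of
\cite{WY,BV}, in quantitative versions that we prove here. These results alone do not
refute (\ref{folk}). They concern sequences of finely tuned perturbations, whereas
we have one fixed equation with a linear parameter and need the exponent to drop
for all large values of that parameter. This cannot happen in a family that is
analytic in $1/z$ (see \S\ref{sec.expand}). The key step is to show that a single
smooth system can reproduce an arbitrary rapidly convergent sequence of cocycles on
successive intervals of coupling strength. The error is small enough to preserve the
fine tuning, and two interlaced copies leave no gaps between the intervals.

In Section~\ref{sec.results} we give the assumptions and state the results.
Section~\ref{sec.discuss} discusses their meaning and limitations. The counterexamples
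are constructed in Section~\ref{sec.counter}, and the positive results are proved in
Section~\ref{sec.positive}.

\section{Assumptions and the main results}\label{sec.results}

\subsection{The local dynamics}
The local system is
\begin{equation}\label{local}
\dot x=f(x),\qquad x\in\R^n,\quad f\in C^1,
\end{equation}
with flow $\varphi^t$. We fix a compact invariant set $\A$ and an ergodic invariant
probability measure $\mu$ on $\A$. A compact invariant set is called
\emph{exponentially stable} if, for some $C,c>0$, the distance to it from every
sufficiently close trajectory is at most $Ce^{-ct}$ times the initial distance.
We write $|\cdot|$ for the Euclidean norm and the induced operator norm.

\subsection{The coupling operator}
As in \cite{Med}, we consider the separable coupling $\mathbf D\otimes L$:
\begin{equation}\label{coupled}
\dot x^{(i)}=f(x^{(i)})+g\sum_{j=1}^N d_{ij}Lx^{(j)},\qquad i=1,\dots,N,\quad g>0.
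\end{equation}

\begin{assum}\label{as.coupling}
The matrix $L\ne0$ is symmetric, positive semidefinite, and singular. The matrix
$\mathbf D=(d_{ij})$ is symmetric and negative semidefinite, and its kernel is spanned by
$\mathbf 1_N=(1,\dots,1)^T$.
\end{assum}

This covers diffusive coupling on every connected undirected graph. Along the
synchronous set $\mathbf 1_N\otimes\A$, the variational equation of (\ref{coupled})
splits into the equations
\begin{equation}\label{master}
\dot\xi=\bigl(Df(\varphi^tx)-zL\bigr)\xi ,
\end{equation}
where $z$ runs over the eigenvalues of $-g\mathbf D$. The transverse modes have $z>0$.
Let $\Phi^t_z(x)$ be the principal matrix solution of (\ref{master}).

Let $P$ be the orthogonal projection onto $\ker L$. The uncoupled variables have the
variational equation
\begin{equation}\label{response}
\dot w=P\,Df(\varphi^tx)\,w,\qquad w\in\ker L .
\end{equation}
For $t>0$, let $\Phi^t_\infty(x)$ be its solution operator, extended by zero on the
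range of $L$. Put $\Phi^0_\infty=I$. For $0\le z\le\infty$, define
\begin{equation}\label{exponents}
\Lambda(z)=\inf_{t>0}\frac1t\int\log|\Phi^t_z|\,d\mu,\qquad
\bar\Lambda(z)=\inf_{t>0}\frac1t\log\max_{\A}|\Phi^t_z| .
\end{equation}
By subadditivity, both infima are limits as $t\to\infty$. For finite $z$, $\Lambda$ is the
\emph{master stability function}, and $\bar\Lambda(z)<0$ means that (\ref{master}) is
exponentially stable uniformly on $\A$. The \emph{conditional exponent} is
$\lambda_c=\Lambda(\infty)$, and its uniform counterpart is
$\bar\lambda_c=\bar\Lambda(\infty)$. If the flow on $\A$ is uniquely ergodic, then
$\Lambda=\bar\Lambda$ \cite{Fur}.

We now state the main result.

\begin{thm}\label{thm.torus}
There are an orthogonal projection $L$ of $\R^{12}$ with $\dim\ker L=4$ and two
$C^\infty$ vector fields on $\R^{12}$ with the following properties. Each field has an
exponentially stable invariant two-torus $\A$ carrying an irrational linear flow, and
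each has $\lambda_c>0$.
\begin{enumerate}
\item[(a)] For the first field there is $c_0>0$ such that
\[
\bar\Lambda(z)\le-\min\{z,c_0\}\qquad\text{for all } 0\le z<\infty .
\]
The synchronous torus of (\ref{coupled}) is exponentially stable for every $N$, every
$\mathbf D$ as in Assumption~\ref{as.coupling}, and every $g>0$.
\item[(b)] For the second field,
$\displaystyle\liminf_{z\to\infty}\Lambda(z)<0<\limsup_{z\to\infty}\Lambda(z)=\lambda_c$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm.chaos}
For every integer $r\ge2$ there are an orthogonal projection $L$ of $\R^{15}$ with
$\dim\ker L=4$ and a $C^r$ vector field on $\R^{15}$ with a transitive, uniformly
hyperbolic attractor $\A$ of positive entropy, such that the SRB measure $\mu$ of $\A$
satisfies
\[
\limsup_{z\to\infty}\Lambda(z)<0<\lambda_c .
\]
\end{thm}

The next assumption excludes such behavior. It asks that one direction in $\ker L$
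outgrow the others in the mean, though not necessarily along every trajectory.

\begin{assum}[Domination in $L^p$]\label{as.mean}
For $\mu$-almost every $x$ there are a unit vector $e(x)\in\ker L$ and a projection
$\Pi(x)$ of $\R^n$ onto its span, both measurable in $x$, such that
$\Pi(\varphi^1x)\Phi^1_\infty(x)=\Phi^1_\infty(x)\Pi(x)$. For some $p>1$, $0<\theta<1$,
and $C>0$, the ratios
$\kappa_m=|\Phi^m_\infty(I-\Pi)|\,/\,|\Phi^m_\infty e|$ satisfy
\begin{equation}\label{meandom}
\Bigl(\int\kappa_m^p\,d\mu\Bigr)^{1/p}\le C\theta^m,\qquad m=0,1,2,\dots
\end{equation}
\end{assum}

\begin{thm}\label{thm.positive}
For every $f$, $\A$, $\mu$, and $L$ as above,
\begin{equation}\label{usc}
\limsup_{z\to\infty}\Lambda(z)\le\lambda_c,\qquad
\limsup_{z\to\infty}\bar\Lambda(z)\le\bar\lambda_c .
\end{equation}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as.mean},
\begin{equation}\label{dyadic}
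\sup_{Z\ge1}\int_Z^{2Z}\bigl(\lambda_c-\Lambda(z)\bigr)_+\,dz<\infty .
\end{equation}
Hence, for each $\varepsilon>0$, the set
$\{z\in[0,Z]:|\Lambda(z)-\lambda_c|>\varepsilon\}$ has measure $O(\log Z)$ as $Z\to\infty$.
\item[(b)] Relation (\ref{folk}) holds if $\A$ is a periodic orbit, or if $\dim\ker L=1$.
It also holds if $f$ is real analytic and $\A$ is an analytic two-torus on which the flow
is analytically conjugate to an irrational linear flow.
\item[(c)] If $f\in C^2$ and $\A$ is a hyperbolic basic set without equilibria, then
$\bar\Lambda(z)\to\bar\lambda_c$.
\end{enumerate}
\end{thm}

The new statement here is (a). Inequalities (\ref{usc}) and parts (b) and (c) are
elementary or follow quickly from \cite{AJS,Kal}. We include them because they show
which features of the counterexamples are unavoidable.

\section{Discussion and examples}\label{sec.discuss}

Before turning to the proofs, we explain why perturbation theory misses the
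phenomenon, illustrate Assumption~\ref{as.mean}, and compare the two counterexamples.

\subsection{Limit cycles and expansions in $1/z$}\label{sec.expand}
For each fixed $t>0$ we have $\Phi^t_z\to\Phi^t_\infty$ (Lemma~\ref{lem.limit}). The
stability of a limit cycle is decided in one period, so (\ref{folk}) follows. On other
attractors the limits $t\to\infty$ and $z\to\infty$ need not commute. In
Theorem~\ref{thm.torus}(a), transverse perturbations first follow the unstable equation
(\ref{response}), for a time that grows with $z$, and eventually decay at a rate that does
not deteriorate as $z$ grows. In particular, we do not claim that the basin of synchrony
is uniform in $g$.

Any truncated expansion of the slow dynamics in powers of $\varepsilon=1/z$ is
holomorphic in $\varepsilon$, so its top Lyapunov exponent is subharmonic. The upper limit
of a subharmonic function along a segment ending at a point equals its value at that point
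\cite[\S3.8]{Ran}. Every truncation therefore predicts $\limsup\Lambda(z)=\lambda_c$. The
effect in Theorem~\ref{thm.torus}(a) lies beyond all orders in $1/z$.

\subsection{Two uncoupled variables}
Suppose that (\ref{response}) has the diagonal form $\dot w_i=a_i(\varphi^tx)w_i$, $i=1,2$.
Assumption~\ref{as.mean} holds if
\[
\int\exp\Bigl(p\int_0^t(a_2-a_1)(\varphi^sx)\,ds\Bigr)d\mu(x)
\]
decays exponentially for some $p>1$. This allows $w_2$ to outgrow $w_1$ along periodic
orbits inside the attractor, provided that long visits to these orbits are rare enough.
In that case there is no dominated splitting, and the usual invariant cone argument for
(\ref{folk}) does not apply. The example in Theorem~\ref{thm.chaos} is built on the same
kind of reversal, made very strong near one periodic orbit.

\subsection{Chaotic local systems}
By Theorem~\ref{thm.positive}(c), the system in Theorem~\ref{thm.chaos} has
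$\bar\Lambda(z)>0$ for large $z$. Typical synchronous trajectories are transversally stable,
but some exceptional ones are not, as in \cite{ABS}. Without hyperbolicity, chaos is
compatible with uniform stability. Take the direct product of the first oscillator of
Theorem~\ref{thm.torus} with any smooth system that has a chaotic attractor, and couple all
variables of the second factor. The product is $C^\infty$, and it has $\lambda_c>0$ and
$\bar\Lambda(z)\le-c_0$ for all large $z$.

By Theorem~\ref{thm.positive}(b), Theorem~\ref{thm.torus} has no analytic version. We do not
know whether Theorem~\ref{thm.chaos} holds with $r=\infty$, or whether (\ref{folk}) can
fail for a physical measure of an analytic vector field.

\section{The proofs of Theorems \ref{thm.torus} and \ref{thm.chaos}}\label{sec.counter}

In \S\ref{sec.kernels} and \S\ref{sec.realize} we show how to place a sequence of cocycles
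along the $z$-axis. Suitable sequences are constructed in \S\ref{sec.rot} and
\S\ref{sec.cat}. The vector fields are assembled in \S\ref{sec.end}.

Throughout this section, $Y$ is the circle or the two-torus with Lebesgue measure, and $S$
is an ergodic, measure-preserving $C^\infty$ diffeomorphism of $Y$. For a matrix function
$H$ and a scalar function $a$ on $Y$, we write
\[
H^{(m)}(y)=H(S^{m-1}y)\cdots H(y),\qquad a^{(m)}(y)=\sum_{j=0}^{m-1}a(S^jy).
\]
The exponent of $H$ is $\inf_m m^{-1}\int\log|H^{(m)}|$. It is upper semicontinuous under
uniform convergence. The Laplace transform is denoted by
$\hat b(z)=\int_0^\infty e^{-zt}b(t)\,dt$. We fix a smooth probability density $\rho$
supported in $[1/2,1]$, and the scales
\[
T_0=100,\qquad T_{k+1}=T_k^2,\qquad R_k=T_k^{14}.
\]

\subsection{The switching kernels}\label{sec.kernels}
We need kernels whose transforms are exponentially close to $1$ for $z\le R_k$ and to $0$
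for much larger $z$, and whose derivatives are only polynomially large.

\begin{lem}\label{lem.kernel}
There are $\psi_k\in C^\infty(\R)$, $k\ge1$, supported in $[T_k^{-16}/4,\,1]$, such that
\[
\|\psi_k\|_{C^j}\le C_jT_k^{16j+18}\quad(j\ge0),\qquad
|\hat\psi_k(z)-1|\le Ce^{-T_k^2}\quad(0\le z\le R_k).
\]
The constants do not depend on $k$.
\end{lem}

\begin{proof}
Put $R=R_k$, $m=2T_k^2$, and $s=1/(mR)=T_k^{-16}/2$. Let $\eta$ be the convolution of
$s^{-1}\rho(t/s)$ with $Re^{-Rt}\mathbf 1_{t>0}$. Then
\[
\hat\eta(z)=\frac{R\,\hat\rho(sz)}{z+R},\qquad
1-\hat\eta(z)=\frac{z+R\,(1-\hat\rho(sz))}{z+R}.
\]
For $\re z\ge-R/2$ we have $|1-\hat\rho(sz)|\le2s|z|$ and $|z|\le|z+R|$. Therefore
\begin{equation}\label{etabound}
|1-\hat\eta(z)|\le\Bigl(1+\frac2m\Bigr)\frac{|z|}{|z+R|}\le1+\frac2m .
\end{equation}
Define $\psi$ by $\hat\psi=1-(1-\hat\eta)^m$. It is a linear combination of convolution
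powers of $\eta$, so it is smooth and supported in $[s/2,\infty)$. By (\ref{etabound}),
$|1-\hat\psi(z)|\le e^22^{-m}$ for $0\le z\le R$.

Since $\hat\psi=\hat\eta\sum_{i<m}(1-\hat\eta)^i$, we also have
$|\hat\psi(z)|\le2e^2m|\hat\rho(sz)|$ for $\re z\ge-R/2$. The function $\hat\rho$ decays
faster than any power on vertical strips. Laplace inversion along $\re z=-R/2$ gives
\[
\Bigl|\frac{d^j\psi}{dt^j}(t)\Bigr|\le C_j\,m\,s^{-j-1}e^{-Rt/2}.
\]
Let $\psi_k$ be the product of $\psi$ with a fixed smooth function equal to $1$ for
$t\le1/2$ and to $0$ for $t\ge1$. For $z\ge0$, this changes the transform by
$O(T_k^{18}e^{-R/4})=O(e^{-T_k^2})$.
\end{proof}

\subsection{The realization of a sequence of cocycles}\label{sec.realize}
Let $H:Y\to SL_2(\R)$ be smooth and homotopic to a constant, and let $\lambda$ be its
exponent.

\begin{df}
A sequence of smooth maps $H_k:Y\to SL_2(\R)$, $k\ge1$, is \emph{$r$-admissible} if
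\[
\|H_k-H\|_{C^r}=O(T_k^{-32r-38}).
\]
It is \emph{$\infty$-admissible} if this holds for every finite $r$. It \emph{collapses}
along an infinite set $\mathcal K$ of indices if there is $0<c<\min\{1,\lambda\}$ such that,
for all large $k\in\mathcal K$,
\begin{equation}\label{collapse}
|H_k^{(T_k)}|\le e^{(\lambda-c)T_k}\quad\text{on a set of measure at least } c .
\end{equation}
\end{df}

Let $X$ be the manifold obtained from $Y\times[0,8]$ by identifying $(y,8)$ with $(Sy,0)$,
with the flow $\partial_t$. Given an $8\times8$ matrix function $A$ on $X$, consider
\begin{equation}\label{fiber}
\frac{d}{dt}\begin{pmatrix}v\\w\end{pmatrix}
=A(y,t)\begin{pmatrix}v\\w\end{pmatrix}-z\begin{pmatrix}v\\0\end{pmatrix},
\qquad v,w\in\R^4=\R^2\otimes\R^2 .
\end{equation}
Let $M_z(y)$ be its transition matrix from $t=0$ to $t=8$.

\begin{lem}\label{lem.realize}
Let $(H_k)$ be $r$-admissible, $1\le r\le\infty$. There is $A\in C^r(X)$ with the following
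properties, uniformly in $y$.
\begin{enumerate}
\item[(i)] The transition matrix generated by the $ww$ block of $A$ is $H\otimes H$.
\item[(ii)] $|M_0|\le1/2$.
\item[(iii)] $M_z=0\oplus(H^0_z\otimes H^1_z)+O(e^{-z})$ for $z\ge0$, where
$H^0_z,H^1_z\to H$ as $z\to\infty$, and
\begin{equation}\label{window}
H^i_z=H_k+O(e^{-T_k^2})\qquad\text{if } R_{k-1}\le z\le R_k,\quad k\equiv i \pmod 2 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a gate.} Let $b(t)$ be a scalar function and $Q(y,t)$ a $4\times4$ matrix
function, both of class $C^r$ and vanishing for $t\notin[0,1]$. The gate $(b,Q)$ is the
system
\[
\begin{array}{lll}
\dot v=-zv+b(1-t)w,\quad&\dot w=0,&0\le t\le1,\\
\dot v=-zv,&\dot w=Q(y,t-1)v,\quad&1\le t\le2 .
\end{array}
\]
Its $ww$ block is zero. Direct integration gives the transition matrix
\begin{equation}\label{gate}
\begin{pmatrix}e^{-2z}I&e^{-z}\,\hat b\,I\\ e^{-z}\hat Q&I+\hat b\,\hat Q\end{pmatrix}
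=0\oplus(I+\hat b\,\hat Q)+O(e^{-z}).
\end{equation}

\emph{Step 2: the coefficients.} Write $H_k=H(I+E_k)$. If $r<\infty$, put
$\beta_k=T_k^{-16r-19}$. If $r=\infty$, choose integers $q_k\to\infty$ so slowly that
$\|E_k\|_{C^{q_k}}\le T_k^{-2q_k}$ for large $k$, and put $\beta_k=T_k^{-q_k}$. For $i=0,1$
define
\[
b_i=\sum_{j\equiv i}(\beta_j-\beta_{j+2})\,\psi_j,\qquad
Q_i=\sum_{j\equiv i}\Bigl(\frac{E_j}{\beta_j}-\frac{E_{j+2}}{\beta_{j+2}}\Bigr)\psi_j ,
\]
where the sums run over $j\ge1$ of the parity of $i$. By Lemma~\ref{lem.kernel}, both series
converge absolutely in $C^{r'}$ for every finite $r'\le r$.

Let $k\equiv i$ and $R_{k-1}\le z\le R_k$. For $j\ge k$ we have
$\hat\psi_j(z)=1+O(e^{-T_k^2})$. For $j\le k-2$ and $t$ in the support of $\psi_j$, we have
$zt\ge T_k^7T_k^{-4}/4\ge T_k^2$, so $|\hat\psi_j(z)|\le\|\psi_j\|_{C^0}e^{-T_k^2}$. The sums
over $j\ge k$ telescope, and we obtain
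\[
\hat b_i(z)=\beta_k+O(e^{-T_k^2}),\qquad \hat Q_i(z)=E_k/\beta_k+O(e^{-T_k^2}).
\]
Thus $H^i_z:=H(I+\hat b_i\hat Q_i)$ satisfies (\ref{window}). It tends to $H$ because $b_i$
and $Q_i$ are bounded.

\emph{Step 3: one period.} We define (\ref{fiber}) on consecutive time intervals. The
constant $\Gamma$ is chosen below.
\begin{itemize}
\item On $[0,2]$ use the gate $(b_0,Q_0\otimes I)$, and on $[2,4]$ the gate
$(b_1,I\otimes Q_1)$.
\item On $[4,5]$ let $\dot v=-zv-\Gamma\rho(t-4)v$. Let $w$ evolve along a smooth homotopy of
invertible matrices from $I$ to $H\otimes H$ that is constant near both ends.
\item On $[5,7]$ use the gate $(\rho,-\rho I)$.
\item On $[7,8]$ let $\dot v=-zv-\Gamma\rho(t-7)v$ and $\dot w=0$.
\end{itemize}
The resulting matrix $A$ vanishes at integer $t$ together with its derivatives up to order
$r$, so $A\in C^r(X)$. Property (i) is clear. Property (iii) follows from (\ref{gate}),
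since $\hat\rho(z)^2\le e^{-z}$. At $z=0$, the transition matrix over $[4,8]$ equals
\[
\begin{pmatrix}e^{-\Gamma}I&0\\0&I\end{pmatrix}
\begin{pmatrix}I&I\\-I&0\end{pmatrix}
\begin{pmatrix}e^{-\Gamma}I&0\\0&H\otimes H\end{pmatrix}=O(e^{-\Gamma}).
\]
A sufficiently large $\Gamma$ gives (ii).
\end{proof}

For every large $z$, one of the two factors in (iii) is controlled by (\ref{window}). The
other may be in transition between two members of the sequence. This does no harm, because
the exponents of a tensor product add.

\begin{lem}\label{lem.upper}
Let $\Theta(z)$ be the exponent of $M_z$. If $(H_k)$ collapses along $\mathcal K$, then
\[
\sup_{R_{k-1}\le z\le R_k}\Theta(z)\le2\lambda-c^2+o(1)\qquad(k\to\infty,\ k\in\mathcal K).
\]
\end{lem}

\begin{proof}
We first note that, for any continuous $\tilde H_k$ converging uniformly to $H$,
\begin{equation}\label{L1}
\int\Bigl(T_k^{-1}\log^+|\tilde H_k^{(T_k)}|-\lambda\Bigr)_+\to0 .
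\end{equation}
Indeed, cut the product into blocks of length $m$ in each of the $m$ possible ways and
average. This gives
\[
\log^+|\tilde H_k^{(T_k)}|\le\frac1m\sum_{j<T_k}\log^+|\tilde H_k^{(m)}\circ S^j|+Cm .
\]
After division by $T_k$, the right side converges in $L^1$ to $m^{-1}\int\log|H^{(m)}|$, by
the ergodic theorem. Letting $m\to\infty$ proves (\ref{L1}).

Now choose any $z_k\in[R_{k-1},R_k]$. By Lemma~\ref{lem.realize}(iii), $M_{z_k}$ is within
$O(e^{-T_k^2})$ of $0\oplus(H_k\otimes\tilde H_k)$, up to the order of the factors, where
$\tilde H_k\to H$. Products of length $T_k$ then differ by at most $C^{T_k}e^{-T_k^2}$, which
is less than $1$ for large $k$. Hence
\[
T_k\Theta(z_k)\le\int\log|M_{z_k}^{(T_k)}|
\le\log2+\int\log^+|H_k^{(T_k)}|+\int\log^+|\tilde H_k^{(T_k)}| .
\]
By (\ref{L1}) and (\ref{collapse}), the last two integrals are at most
$(\lambda-c^2+o(1))T_k$ and $(\lambda+o(1))T_k$, respectively.
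\end{proof}

\subsection{The cocycle over a rotation}\label{sec.rot}
Both of our collapsing sequences use a very small perturbation to send the expanding
direction exactly onto the contracting one. We write
\[
U(h)=\begin{pmatrix}1&h\\0&1\end{pmatrix},\qquad
V(h)=\begin{pmatrix}1&0\\h&1\end{pmatrix},\qquad
\Delta(a)=\begin{pmatrix}e^a&0\\0&e^{-a}\end{pmatrix},\qquad \ell_k=\sqrt{T_k}.
\]
The next lemma is a quantitative version of the example in \cite{WY}.

\begin{lem}\label{lem.rot}
Let $Sy=y+\omega$ on $\R/\mathbb Z$, where $\omega=(\sqrt5-1)/2$. There are smooth
$SL_2(\R)$-valued functions $H$, $B_k$, $G_k$, $\tilde G_k$ and smooth scalar functions
$a_k$ with the following properties.
\begin{enumerate}
\item[(i)] $G_k=(B_k\circ S)\,\Delta(a_k)\,B_k^{-1}$, where $|B_k|\le e^{C\ell_k}$ and
\begin{equation}\label{birk}
0.98\,m-2\ell_k\le a_k^{(m)}\le m\qquad(m\ge0).
\end{equation}
\item[(ii)] $H$ is homotopic to a constant, and its exponent is
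$\lambda=\lim\int a_k\ge0.98$.
\item[(iii)] The sequences $(G_{k-1})_{k\ge1}$ and $(\tilde G_k)_{k\ge1}$ are
$\infty$-admissible, and the second collapses along the set of all indices.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: the diagonal part.} Let $I_k$ be the interval of length $1/(10T_k)$ centered
at $0$. Since $\operatorname{dist}(q\omega,\mathbb Z)\ge1/(3q)$ for $q\ge1$, the return time
to $I_k$ exceeds $3T_k$. Let $\chi_k$ be rescaled copies of one smooth bump function, with
values in $[0,1]$, supported in the interior of $I_k$, and equal to $1$ on its middle half.
In particular, $\chi_k=1$ on $I_{k+1}$. Put
\[
a_k=1-\sum_{j=1}^k\ell_j\chi_j,\qquad h_k=\exp\sum_{j=1}^k\ell_j\qquad(k\ge0).
\]
An orbit segment of length $m$ visits $I_j$ at most $1+m/T_j$ times. Also
$\sum_{j\ge1}\ell_j/T_j<0.02$ and $\sum_{j=1}^k\ell_j\le2\ell_k$. This gives (\ref{birk}).

\emph{Step 2: the conjugacies.} For $h>0$,
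\begin{equation}\label{id1}
U(-h)V(t/h)U(h)=\begin{pmatrix}1-t&-th\\ t/h&1+t\end{pmatrix}.
\end{equation}
If $t=1-e^{-\sigma}$ and $\tau=e^\sigma-1$, this matrix factors as
\begin{equation}\label{id2}
U(-h)V(t/h)U(h)=V(\tau/h)\,\Delta(-\sigma)\,U(-\tau h).
\end{equation}
Set $B_0=U(1)$ and $B_k=B_{k-1}J_k$, where $J_k$ is defined as follows. For $y\in I_k$, with
$\tau=e^{\ell_k\chi_k(y)}-1$ and $h=h_{k-1}$, let
\[
\begin{aligned}
J_k(S^{-j}y)&=U\Bigl(\tau h\exp\bigl(-2a_{k-1}^{(j)}(S^{-j}y)\bigr)\Bigr),&&0\le j\le T_k,\\
J_k(S^{j}y)&=V\Bigl(\tau h^{-1}\exp\bigl(-2a_{k-1}^{(j)}(y)\bigr)\Bigr),&&1\le j\le T_k .
\end{aligned}
\]
Elsewhere let $J_k=I$. The intervals involved are disjoint, so $J_k$ is smooth and homotopic
to $I$. By induction,
\begin{equation}\label{Bcrit}
B_k=U(h_k)\quad\text{on } I_{k+1}.
\end{equation}
Differentiating the entries of $J_k$ up to $r$ times costs a factor $C_rT_k^{3r}$. Together
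with (\ref{birk}), this gives
\begin{equation}\label{Bnorm}
\|J_k\|_{C^r}+\|B_k^{\pm1}\|_{C^r}+\|\Delta(a_k)\|_{C^r}\le e^{C_r\ell_k}.
\end{equation}
We define $G_k$ by the formula in (i).

\emph{Step 3: convergence.} We have $\Delta(a)U(s)=U(e^{2a}s)\Delta(a)$ and
$\Delta(a)V(s)=V(e^{-2a}s)\Delta(a)$. It follows that $G_k=G_{k-1}$ outside the three
intervals $I_k$, $S^{T_k}I_k$, and $S^{-T_k-1}I_k$.

On the last two intervals, the difference comes only from the values of $J_k-I$ on
$S^{\pm T_k}I_k$. By (\ref{birk}), these have $C^r$ norm at most $\exp(-1.96T_k+C_r\ell_k)$.
By (\ref{Bnorm}), $G_k-G_{k-1}=O(e^{-T_k})$ there, in every $C^r$. On $I_k$, equations
(\ref{id2}) and (\ref{Bcrit}) give
\[
G_k=G_{k-1}\,V\bigl((1-e^{-\ell_k\chi_k})/h_{k-1}\bigr),
\]
and $h_{k-1}\ge\exp(T_k^{1/4})$ for $k\ge2$. Altogether,
\[
\|G_k-G_{k-1}\|_{C^r}\le C_rT_k^{2r}\exp(-T_k^{1/4})\,\bigl(1+\|G_{k-1}\|_{C^r}\bigr).
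\]
Thus $G_k$ converges in $C^\infty$ to a limit $H$, and $(G_{k-1})$ is $\infty$-admissible.
The limit is homotopic to a constant because each $G_k$ is.

\emph{Step 4: the exponent.} The exponent of $G_k$ is $\int a_k\ge0.98$, which decreases
with $k$. By upper semicontinuity, $\lambda\ge\lim\int a_k$. On the other hand, $H=G_k$
outside a set of measure at most $1/T_{k+1}$. Hence $H^{(T_k)}=G_k^{(T_k)}$ outside a set of
measure at most $1/T_k$, and
\[
\lambda\le T_k^{-1}\int\log|H^{(T_k)}|\le\int a_k+O(\ell_k/T_k).
\]
This proves (ii).

\emph{Step 5: the collapse.} Put $\tilde G_k=G_{k-1}V(\chi_k/h_{k-1})$. This sequence is
$\infty$-admissible by Step 3. Suppose that $S^jy$ lies in the middle half of $I_k$ for some
$j\in[T_k/3,2T_k/3]$. Such $y$ form a set of measure at least $1/100$, and $j$ is their only
visit to $I_k$ before time $T_k$. By (\ref{Bcrit}) and (\ref{id1}) with $t=1$,
\[
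\tilde G_k^{(T_k)}(y)=B_{k-1}(S^{T_k}y)\,\Delta(s'')
\begin{pmatrix}0&-h_{k-1}\\1/h_{k-1}&2\end{pmatrix}\Delta(s')\,B_{k-1}(y)^{-1},
\]
where $s'=a_{k-1}^{(j)}(y)$ and $s''=a_{k-1}^{(T_k-j)}(S^jy)$. By (\ref{birk}), both numbers
are positive and $|s'-s''|\le0.34T_k+2\ell_k$. The entry that would carry $e^{s'+s''}$ is
zero. The norm is therefore at most $\exp(|s'-s''|+C\ell_k)\le e^{T_k/2}$ for large $k$,
and (\ref{collapse}) holds with $c=1/100$.
\end{proof}

\subsection{The cocycle over the cat map}\label{sec.cat}
Here we adapt the mechanism of \cite{BV}.

\begin{lem}\label{lem.cat}
Let $S=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ on $\R^2/\mathbb Z^2$, and
let $r<\infty$. There are a smooth $H=\Delta(a)$ with $\lambda>0$ and an $r$-admissible
sequence that collapses along the set of all indices.
\end{lem}

\begin{proof}
Near the origin, use orthonormal coordinates in which $S(y_1,y_2)=(\nu y_1,y_2/\nu)$, where
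$\nu>2$. Let $\Omega=[-1/10,1/10]^2$. Choose a smooth function $a$ with
\[
a=-(33r+38)\log\nu\ \text{ on }\Omega,\qquad\lambda:=\int a>0 .
\]
Let $I=[1/20,1/10]$ and let $I'$ be its middle third. For $m\ge1$ put $W=\nu^{-m}I\times I$
and $W'=\nu^{-m}I'\times I'$. The sets $S^jW$, $0\le j\le m$, are disjoint and lie in $\Omega$.

For $j>m$, the set $S^jW$ consists of unstable segments of a common length $l\ge1/20$. Each
meets $W$ in at most $Cl$ intervals of length at most $\nu^{-m}$. Hence, with a constant
$C_0$ independent of $m$,
\[
\operatorname{meas}(W\cap S^jW)\le C_0\nu^{-m}\operatorname{meas}W\qquad(j\ne0).
\]
Given $k$, take the least $m\ge1$ with $2T_kC_0\nu^{-m}\le1/18$. Then $\nu^m$ is comparable
to $T_k$. Let $W''$ consist of the points of $W'$ that do not visit $W$ at any time
$0<|j|\le T_k$. Since $\operatorname{meas}W'=\frac19\operatorname{meas}W$, we have
$\operatorname{meas}W''\ge\frac1{18}\operatorname{meas}W$. The sets $S^{-j}W''$ with
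$T_k/3\le j\le2T_k/3$ are disjoint, so their total measure is bounded below independently
of $k$.

Let $\chi$ be a rescaled copy of a fixed bump function, supported in $W$ and equal to $1$ on
$W'$. Put $\varepsilon=\nu^{-(33r+38)m}$ and
\[
H_k=H\,V(\varepsilon\chi)\,U(-\varepsilon\,\chi\circ S^{-m}).
\]
Both $\chi$ and $\chi\circ S^{-m}$ have $C^r$ norm $O(\nu^{rm})$, so the sequence is
$r$-admissible. For $y\in S^{-j}W''$ as above and large $k$, the shears act only at times $j$
and $j+m$ during the first $T_k$ steps. Between these times the orbit lies in $\Omega$, and
\[
U(-\varepsilon)\begin{pmatrix}\varepsilon&0\\0&1/\varepsilon\end{pmatrix}V(\varepsilon)
=\begin{pmatrix}0&-1\\1&1/\varepsilon\end{pmatrix}.
\]
Thus $H_k^{(T_k)}(y)$ is this matrix, multiplied on the right by $\Delta(s')$ and on the left
by $\Delta(s'')$, where $s'=a^{(j)}(y)$ and $s''=a^{(T_k)}(y)-a^{(j+m)}(y)$.

By the ergodic theorem, $\max_{i\le T_k}|a^{(i)}-i\lambda|=o(T_k)$ outside a set of measure
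$o(1)$. For the remaining $y$, both $s'$ and $s''$ are positive and
$|s'-s''|\le(\lambda/3+o(1))T_k$. Since $\log(1/\varepsilon)=O(\log T_k)$, we obtain
$|H_k^{(T_k)}(y)|\le e^{\lambda T_k/2}$ for large $k$.
\end{proof}

\subsection{The vector fields}\label{sec.end}
Suppose that $X$ is embedded in $\R^d$ as an invariant manifold of a smooth vector field $F$
that equals $\partial_t$ on $X$ and uniformly contracts an invariant normal bundle. Take a
sequence that is admissible and collapses along $\mathcal K$. Let $A$ be given by
Lemma~\ref{lem.realize}, and extend it to a $C^r$ function on $\R^d$. For $u\in\R^d$ and
$\zeta=(v,w)\in\R^8$, define
\begin{equation}\label{field}
f(u,\zeta)=\bigl(F(u),\,(A(u)-\sigma I)\zeta\bigr),\qquad L=\diag(I_d,I_4,0_4),\qquad
\sigma=\frac{\lambda}{4}-\frac{c^2}{16}>0 .
\end{equation}
Let $\mu$ be the normalized volume $dy\,dt$ on $\A=X\times\{0\}$. On $\A$ we have
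$Df=\diag(DF,A-\sigma I)$. By Lemma~\ref{lem.realize}(ii), the normal bundle of $\A$ is
uniformly contracted. A compact invariant manifold with this property is exponentially
stable: for a large fixed $t$, the time-$t$ map halves the distance to it in a small
neighborhood.

Let $\lambda_F$ be the top Lyapunov exponent of $F$ for $\mu$. By
Lemma~\ref{lem.realize}(i) and the block structure of $Df$ and $L$,
\begin{equation}\label{split}
\lambda_c=\frac{2\lambda}{8}-\sigma=\frac{c^2}{16}>0,\qquad
\Lambda(z)=\max\Bigl\{\lambda_F-z,\ \frac{\Theta(z)}8-\sigma\Bigr\}.
\end{equation}
By Lemma~\ref{lem.upper},
\begin{equation}\label{negative}
\frac{\Theta(z)}8-\sigma\le-\frac{c^2}{32}\qquad
\text{for } z\in[R_{k-1},R_k]\text{ and all large } k\in\mathcal K .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.torus}]
For the rotation, the coordinates $(t/8,\,y+\omega t/8)$ identify $X$ with a two-torus
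carrying the linear flow with frequencies $(\omega_1,\omega_2)=(1/8,\omega/8)$. We realize it
as $|u_1|=|u_2|=1$ in $\mathbb C^2=\R^4$, and take for $F$ the two radially symmetric
oscillators
\[
\dot u_j=(1+2\pi i\omega_j-|u_j|^2)u_j,\qquad j=1,2.
\]
Then $n=12$ and $\lambda_F=0$. By unique ergodicity, $\Lambda=\bar\Lambda$, and the same
equality holds for each diagonal block.

(a) Take $H_k=\tilde G_k$ for all $k$. Then (\ref{negative}) holds for all $z\ge z_0$, for
some $z_0$. Replace $A$ in (\ref{field}) by $A-z_0\diag(I_4,0_4)$. This does not change
$\lambda_c$, and it replaces $\Theta(z)$ by $\Theta(z+z_0)$. The $\zeta$ block now has uniform
exponent at most $-c_0=-c^2/32$ for every $z\ge0$. Hence $\A$ is exponentially stable, and
$\bar\Lambda(z)\le-\min\{z,c_0\}$.

In (\ref{coupled}), the normal bundle of $\mathbf 1_N\otimes\A$ is the sum of the normal bundle
of $\A$ and the $N-1$ transverse modes (\ref{master}), which have $z>0$. All of these are
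uniformly contracted, so the synchronous torus is exponentially stable.

(b) Let $\mathcal K$ be the set of multiples of $3$. Take $H_k=\tilde G_k$ for
$k\in\mathcal K$, and $H_k=G_{k-1}$ otherwise. By (\ref{split}) and (\ref{negative}),
$\liminf\Lambda(z)<0$.

Now let $k\equiv1\pmod3$ and $z=R_k$. Then (\ref{window}) applies with both $k$ and $k+1$, so
$M_z=0\oplus(G_{k-1}\otimes G_k)+O(e^{-T_k^2})$, up to the order of the factors. Change
coordinates by $I\oplus(B_{k-1}\otimes B_k)$. By Lemma~\ref{lem.rot}(i), for large $k$ the
matrix $M_z^{(T_k)}$ becomes diagonal up to an error of norm at most $e^{-T_k^2/2}$. Its
leading entry is $\exp(a_{k-1}^{(T_k)}+a_k^{(T_k)})$. By (\ref{birk}), this entry is at least
$e^{T_k}$ and exceeds the others by a factor of at least $e^{T_k}$.

Consider the cone in which the modulus of the leading coordinate is at least the norm of the
remaining ones. It is invariant under $M_z^{(T_k)}$, and on it the leading coordinate is
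multiplied by at least half of the leading entry. By the ergodic theorem,
\[
\Theta(R_k)\ge\int(a_{k-1}+a_k)-\frac{\log2}{T_k}\longrightarrow2\lambda .
\]
Together with (\ref{split}) and (\ref{usc}), this gives $\limsup\Lambda(z)=\lambda_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.chaos}]
For the cat map, $X$ is a compact three-manifold and $\partial_t$ is a transitive Anosov flow
of positive entropy, whose SRB measure is the volume. Embed $X$ in $\R^7$, and identify a
tubular neighborhood with a neighborhood of the zero section of the normal bundle. Lift
$\partial_t$ by a metric connection, subtract the radial vector field, and extend the result
smoothly to $\R^7$. This field $F$ has the required properties.

Use the sequence from Lemma~\ref{lem.cat} in (\ref{field}). Then $n=15$, and $\A$ is a
uniformly hyperbolic attractor because its invariant normal bundle is uniformly contracted.
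The conclusion follows from (\ref{split}) and (\ref{negative}).
\end{proof}

\section{The proof of Theorem \ref{thm.positive}}\label{sec.positive}

\subsection{The limit on a finite time interval}

\begin{lem}\label{lem.limit}
For each $t>0$ there is $C_t$ such that
\[
|\Phi^t_z(x)-\Phi^t_\infty(x)|\le\frac{C_t}{1+\re z},\qquad x\in\A,\quad\re z\ge0 .
\]
The same holds with $Df(\varphi^tx)$ replaced by any uniformly bounded family of continuous
complex matrices.
\end{lem}

\begin{proof}
Since $\re\langle zL\xi,\xi\rangle\ge0$, a solution of (\ref{master}) with $|\xi(0)|=1$ is
bounded on $[0,t]$ independently of $z$. Write $w=P\xi$ and $v=\xi-w$, and let $l$ be the
least positive eigenvalue of $L$. From $\dot v=-zLv+O(1)$ we get
\[
|v(s)|\le e^{-ls\re z}+\frac{C}{1+\re z}.
\]
Thus $|v(t)|$ and $\int_0^t|v|$ are both $O(1/(1+\re z))$. The component $w$ solves
(\ref{response}) with a forcing term $O(|v|)$, and Gronwall's inequality finishes the proof.
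\end{proof}

Letting $z\to\infty$ at fixed $t$ in (\ref{exponents}), and then taking the infimum over $t$,
gives (\ref{usc}).

\subsection{The perturbation determinant}
To prove (a), we write a matrix element of $\Phi^T_z$ as a perturbation determinant, as in
\cite{GLM}. We then apply potential theory to its regularization. This second step is modeled
on the treatment of eigenvalues of non-selfadjoint operators in \cite{BGK}.

We may assume $p\le2$. Below, $C$ does not depend on $x$, $T$, or $Z$. Fix an integer $T\ge1$
and a typical $x$. Put $x_j=\varphi^jx$ and $e_j=\pm e(x_j)$, with the signs chosen so that
$\Phi^1_\infty(x_j)e_j=\alpha_je_{j+1}$ with $\alpha_j>0$. The numbers $\alpha_j^{\pm1}$ are
uniformly bounded. Define the linear functionals $e_j^*$ by $\Pi(x_j)=e_je_j^*$.

By (\ref{meandom}), $|\Pi|\in L^p(\mu)$ and $\kappa_m\to0$ almost everywhere. Since
$|\Phi^m_\infty|\le(|\Pi|+\kappa_m)|\Phi^m_\infty e|$, the growth rate along $e$ is
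$\lambda_c$. That is, $\int\log\alpha_0\,d\mu=\lambda_c$.

For $s\in\mathbb C$ and $w_1,\dots,w_T\in\mathbb C^n$, put $w_0=se_0$ and
\[
\mathcal L_z(w_1,\dots,w_T,s)
=\Bigl(\bigl(w_{j+1}-\Phi^1_z(x_j)w_j\bigr)_{j=0}^{T-1},\ e_T^*w_T\Bigr).
\]
The block acting on $(w_1,\dots,w_T)$ is unipotent. Taking its Schur complement gives
$\det\mathcal L_z=e_T^*\Phi^T_z(x)e_0$. In particular,
$\det\mathcal L_\infty=\alpha_0\cdots\alpha_{T-1}$. Substitution shows that the solution of
$\mathcal L_\infty(w,s)=(h,0)$ is $w_j=\sum_i\mathcal G_{ji}h_i$, where
\[
\mathcal G_{ji}=\begin{cases}
\Phi^{j-i-1}_\infty(x_{i+1})\,(I-\Pi(x_{i+1})),&j>i,\\
-(\alpha_j\cdots\alpha_i)^{-1}e_je_{i+1}^*,&j\le i .
\end{cases}
\]
Let $\mathcal G=(\mathcal G_{ji})_{0\le i,j<T}$, and let $K(z)$ be block diagonal with blocks
$\Phi^1_z(x_j)-\Phi^1_\infty(x_j)$. Then $\mathcal L_z\mathcal L_\infty^{-1}$ is block
triangular with diagonal blocks $I-K\mathcal G$ and $1$.

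Put $\gamma_j=\alpha_0\cdots\alpha_{j-1}\theta^{j/2}$ and
$\tilde{\mathcal G}_{ji}=\gamma_j^{-1}\mathcal G_{ji}\gamma_i$. This scaling commutes with
$K$, so
\begin{equation}\label{det}
\frac{e_T^*\Phi^T_z(x)e_0}{\alpha_0\cdots\alpha_{T-1}}
=\det\bigl(I-K(z)\tilde{\mathcal G}\bigr).
\end{equation}
The blocks of $\tilde{\mathcal G}$ satisfy
\[
|\tilde{\mathcal G}_{ji}|\le C\theta^{-(j-i)/2}\kappa_{j-i-1}(x_{i+1})\quad(j>i),\qquad
|\tilde{\mathcal G}_{ji}|\le C\theta^{(i-j)/2}|\Pi(x_{i+1})|\quad(j\le i).
\]
Let $\|\cdot\|_p$ denote the Schatten norm. Split $\tilde{\mathcal G}$ into its block
diagonals, and use Minkowski's inequality, the invariance of $\mu$, and (\ref{meandom}). This
gives
\begin{equation}\label{Xi}
\int\Xi\,d\mu\le C,\qquad\text{where }\ \Xi(x)=T^{-1}\|\tilde{\mathcal G}\|_p^p .
\end{equation}

\subsection{The lower bound}
Fix $1<q<p$. In the sector $|\arg z|\le\pi/(2q)$, Lemma~\ref{lem.limit} gives
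$|K(z)|\le C/(1+|z|)$. The function
\[
u(z)=\frac1T\log\Bigl|\det(I-K\tilde{\mathcal G})\,e^{\tr K\tilde{\mathcal G}}\Bigr|
\]
is subharmonic, because $K$ is entire. For $1\le p\le2$ we have
$\log|(1-s)e^s|\le C|s|^p$ for all $s\in\mathbb C$. By Weyl's inequality, the sum of the
$p$th powers of the moduli of the eigenvalues of a matrix is at most the $p$th power of its
Schatten norm. Hence
\begin{equation}\label{ubound}
u(z)\le C\,\Xi\,(1+|z|)^{-p}\quad\text{in the sector}.
\end{equation}
The factor $e^{\tr K\tilde{\mathcal G}}$ cancels the first-order term of the determinant.
Therefore $u(z)=O(z^{-2})$ as $z\to+\infty$, with a constant that may depend on $x$ and $T$.

The map $\zeta=z^q$ sends the sector onto the right half-plane, and we now regard $u$ as a
function of $\zeta$. Since $p>q$, the right side of (\ref{ubound}) is integrable along the
imaginary axis. Its Poisson integral $h\ge0$ majorizes $u$ and satisfies
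$h(\zeta)\le C\Xi/\zeta$ for $\zeta>0$. Thus $W=h-u$ is nonnegative and superharmonic, and
$W\ge u_-$, where $u_-=\max\{-u,0\}$. Since $q<2$, we have $\zeta u(\zeta)\to0$ as
$\zeta\to+\infty$, and so
\begin{equation}\label{Winf}
\limsup_{R\to\infty}R\,W(R)\le C\,\Xi .
\end{equation}

Let $m_Z$ be the image of normalized Lebesgue measure on $[Z,2Z]$ under $z\mapsto z^q$. The
Green function of the half-plane is
$G(\zeta',\zeta)=\log|(\zeta'+\bar\zeta)/(\zeta'-\zeta)|$. It satisfies
\[
\int G(\zeta',\zeta)\,dm_Z(\zeta')\le\frac{CZ^q\re\zeta}{(Z^q+|\zeta|)^2},\qquad
G(R,\zeta)\ge\frac{2R\re\zeta}{(R+|\zeta|)^2}.
\]
For the first inequality, rescale to $Z=1$ and use that $m_1$ has bounded density on a
segment. The second follows from $-\log(1-s)\ge s$. For $R\ge Z^q$ we conclude that
\[
\int G(\cdot,\zeta)\,dm_Z\le CRZ^{-q}\,G(R,\zeta).
\]
Every nonnegative superharmonic function on the half-plane is an increasing limit of Green
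potentials. Hence $\int W\,dm_Z\le CRZ^{-q}W(R)$. Let $R\to\infty$, use (\ref{Winf}), and
return to the variable $z$:
\begin{equation}\label{uminus}
\frac1Z\int_Z^{2Z}u_-(z)\,dz\le C\,\Xi\,Z^{-q}.
\end{equation}

By H\"older's inequality, $T^{-1}|\tr K\tilde{\mathcal G}|\le C\Xi^{1/p}/z$. So
(\ref{det}) yields
\[
\frac1T\log|\Phi^T_z(x)|\ge\frac1T\sum_{j<T}\log\alpha_j-u_-(z)-\frac{C\,\Xi^{1/p}}{z}
-\frac1T\log|\Pi(x_T)| .
\]
Integrate over $x$ and put $\Lambda_T(z)=T^{-1}\int\log|\Phi^T_z|\,d\mu$. By (\ref{Xi}) and
(\ref{uminus}),
\[
\int_Z^{2Z}(\lambda_c-\Lambda_T(z))_+\,dz\le C\bigl(Z^{1-q}+1+Z/T\bigr).
\]
Letting $T\to\infty$ and using Fatou's lemma proves (\ref{dyadic}). The last statement of (a)
follows from (\ref{dyadic}), Chebyshev's inequality, and (\ref{usc}).

\subsection{The remaining cases}
(b) On a periodic orbit of period $\tau$, $e^{\tau\Lambda(z)}$ is the spectral radius of
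$\Phi^\tau_z$. It converges by Lemma~\ref{lem.limit}.

If $\dim\ker L=1$, then $\Phi^1_z(x)=\alpha(x)P+O(1/z)$ with $\alpha$ bounded away from zero.
For large $z$, the cone $|(I-P)\xi|\le|P\xi|$ is invariant, and on it $|P\xi|$ is multiplied
by $\alpha(x)(1+O(1/z))$. Hence $\Lambda(z)\ge\lambda_c-O(1/z)$, and (\ref{usc}) gives
(\ref{folk}).

On an analytic torus, take a cross-section that is a circle with constant return time $\tau$.
The matrices $\Phi^\tau_z$ extend holomorphically to a fixed complex neighborhood of this
circle. By Lemma~\ref{lem.limit}, they converge uniformly there to $\Phi^\tau_\infty$. Avila,
Jitomirskaya, and Sadel \cite{AJS} proved that, over an irrational rotation of the circle, the
Lyapunov exponents are continuous on the space of analytic matrix cocycles, including
noninvertible ones. This gives (\ref{folk}).

(c) Let $\lambda_*$ be the supremum of the conditional exponents of the periodic orbits in
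$\A$. By (b), $\liminf\bar\Lambda(z)\ge\lambda_*$. In view of (\ref{usc}), it remains to show
that $\bar\lambda_c\le\lambda_*$.

By \cite{Bow}, the flow on $\A$ is a factor of a suspension over a subshift of finite type,
with a H\"older roof function $\tau>0$ and a H\"older coding map $\pi$. The matrices
$e^{-\lambda_*\tau}\,\Phi^\tau_\infty\circ\pi$, restricted to $\ker L$, form an invertible
H\"older cocycle over the subshift. Its exponents at periodic points are at most $0$. By
Kalinin's theorem \cite[Theorem~1.3]{Kal}, for each $\varepsilon>0$ the $m$-step products of
such a cocycle are bounded by $C_\varepsilon e^{\varepsilon m}$, uniformly on the subshift.
Hence $\bar\lambda_c\le\lambda_*$. \qed

\begin{thebibliography}{99}

\bibitem{AVR} V.~S. Afraimovich, N.~N. Verichev, and M.~I. Rabinovich, Stochastic
synchronization of oscillation in dissipative systems, \emph{Radiophys. Quantum Electron.}
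\textbf{29} (1986), 795--803.

\bibitem{ABS} P.~Ashwin, J.~Buescu, and I.~Stewart, From attractor to chaotic saddle: a tale
of transverse instability, \emph{Nonlinearity} \textbf{9} (1996), 703--737.

\bibitem{AJS} A.~Avila, S.~Jitomirskaya, and C.~Sadel, Complex one-frequency cocycles,
\emph{J. Eur. Math. Soc.} \textbf{16} (2014), 1915--1935.

\bibitem{Boc} J.~Bochi, Genericity of zero Lyapunov exponents, \emph{Ergodic Theory Dynam.
Systems} \textbf{22} (2002), 1667--1696.

\bibitem{BV} C.~Bocker-Neto and M.~Viana, Continuity of Lyapunov exponents for random
two-dimensional matrices, \emph{Ergodic Theory Dynam. Systems} \textbf{37} (2017), 1413--1442.

\bibitem{BGK} A.~Borichev, L.~Golinskii, and S.~Kupin, A Blaschke-type condition and its
application to complex Jacobi matrices, \emph{Bull. London Math. Soc.} \textbf{41} (2009),
117--123.

\bibitem{Bow} R.~Bowen, Symbolic dynamics for hyperbolic flows, \emph{Amer. J. Math.}
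\textbf{95} (1973), 429--460.

\bibitem{FY} H.~Fujisaka and T.~Yamada, Stability theory of synchronized motion in
coupled-oscillator systems, \emph{Prog. Theor. Phys.} \textbf{69} (1983), 32--47.

\bibitem{Fur} A.~Furman, On the multiplicative ergodic theorem for uniquely ergodic systems,
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{33} (1997), 797--815.

\bibitem{GLM} F.~Gesztesy, Y.~Latushkin, and K.~A. Makarov, Evans functions, Jost functions,
and Fredholm determinants, \emph{Arch. Ration. Mech. Anal.} \textbf{186} (2007), 361--421.

\bibitem{Hale} J.~K. Hale, Diffusive coupling, dissipation, and synchronization,
\emph{J. Dynam. Differential Equations} \textbf{9} (1997), 1--52.

\bibitem{HCLP} L.~Huang, Q.~Chen, Y.-C. Lai, and L.~M. Pecora, Generic behavior of
master-stability functions in coupled nonlinear dynamical systems, \emph{Phys. Rev. E}
\textbf{80} (2009), 036204.

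\bibitem{Kal} B.~Kalinin, Liv\v{s}ic theorem for matrix cocycles, \emph{Ann. of Math.}
\textbf{173} (2011), 1025--1042.

\bibitem{Med} G.~S. Medvedev, Synchronization of coupled limit cycles, \emph{J. Nonlinear
Sci.} \textbf{21} (2011), 441--464; arXiv:1005.4074.

\bibitem{PC90} L.~M. Pecora and T.~L. Carroll, Synchronization in chaotic systems,
\emph{Phys. Rev. Lett.} \textbf{64} (1990), 821--824.

\bibitem{PC98} L.~M. Pecora and T.~L. Carroll, Master stability functions for synchronized
coupled systems, \emph{Phys. Rev. Lett.} \textbf{80} (1998), 2109--2112.

\bibitem{PCJMH} L.~M. Pecora, T.~L. Carroll, G.~A. Johnson, D.~J. Mar, and J.~F. Heagy,
Fundamentals of synchronization in chaotic systems, concepts, and applications,
\emph{Chaos} \textbf{7} (1997), 520--543.

\bibitem{PN} A.~Pogromsky and H.~Nijmeijer, Cooperative oscillatory behavior of mutually
coupled dynamical systems, \emph{IEEE Trans. Circuits Syst. I} \textbf{48} (2001), 152--162.

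\bibitem{Ran} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University
Press, 1995.

\bibitem{WY} Y.~Wang and J.~You, Examples of discontinuity of Lyapunov exponent in smooth
quasiperiodic cocycles, \emph{Duke Math. J.} \textbf{162} (2013), 2363--2412.

\bibitem{You} L.-S. Young, Lyapunov exponents for some quasi-periodic cocycles,
\emph{Ergodic Theory Dynam. Systems} \textbf{17} (1997), 483--504.

\end{thebibliography}
\end{document}
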